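# Nyström Sketches Learn Gaussian Mixtures Without Statistical Loss, Down to the Sharp Separation $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean Nyström embedding summarizes a dataset by its average kernel similarity to a few landmarks drawn from the data. It was proposed in the hope that such an adaptive sketch would outperform random features. We prove that it does for high-dimensional Gaussian mixtures, and we determine how far the advantage extends. For a separated mixture with $p$ parameters, with known or unknown covariances, a Nyström sketch with $(1+\varepsilon)p$ entries can be decoded in polynomial time to excess risk $(1+\varepsilon)p/(2n)$. Both leading constants are optimal, the second one even with access to all $n$ samples. With an isotropic Gaussian kernel, a separation of order $d^{1/4}$ suffices, up to logarithms. This exponent is sharp: below it, every isotropic kernel can require exponentially many landmarks or exponential accuracy. Random Fourier features fail in the same way below $d^{1/2}$. For balanced mixtures of $k\le d$ components with known covariance, tuning the bandwidth matrix on a small subsample lowers the separation to $k^{1/4}$.

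## 1 INTRODUCTION

Compressive learning (Gribonval et al. 2021a) replaces a dataset by one vector of empirical moments, the sketch, and fits a model to this vector. The aim is a sketch that is about as small as the model, loses no statistical accuracy, and can be decoded quickly.

For mixtures of $k$ Gaussians in $\mathbb R^d$, existing theory is far from this aim. With random Fourier features and a known covariance, Gribonval et al. (2021b) use $\tilde O(k^2d)$ moments at separation $\sqrt{d\log k}$, or a number exponential in $d$ at separation $\sqrt{\log k}$. Their means must be bounded, their decoder is the global minimizer of a non-convex function, and their risk bound decays as $n^{-1/2}$. Belhadji and Gribonval (2024) remove an importance sampling step from this analysis but keep the size $k^2d$. Convex relaxations over measures give sizes linear in $k$ and polynomial in $d$ (Poon et al. 2018), and have been extended to unknown diagonal covariances (Giard et al. 2025).

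Chatalic, Carratino, De Vito and Rosasco (2022) replaced random features by Nyström features, which depend on the data, and found experimentally that smaller sketches then suffice. Their risk bound rests on a compatibility assumption between the model and the data distribution, which they leave unverified for concrete models. It therefore does not say how many landmarks are needed, or whether adaptivity brings a real gain.

We answer both questions for well-specified, high-dimensional Gaussian mixtures.

- **Compression without loss.** Their sketch, with a new polynomial-time decoder, attains the optimal size and the optimal risk up to factors $1+\varepsilon$. The means are unbounded, the covariance matrices may be full and unknown, and the separation is $\tilde O(d^{1/4})$ (Theorem 4.1).
- **Learned bandwidths.** Tuning the kernel on a subsample removes the polynomial dependence of the separation on $d$ (Corollary 4.1).
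- **A sharp threshold.** No isotropic kernel allows stable decoding at separation $d^{1/4-\eta}$. Between the exponents $1/4$ and $1/2$, Nyström sketches can be exponentially more economical than random Fourier sketches (Theorem 4.2).

Several ideas come from earlier work. The scales $d^{1/2}$, $d^{1/4}$ and $k^{1/4}$ are familiar from clustering uncompressed data (Dasgupta 1999; Arora and Kannan 2001; Vempala and Wang 2002). We group landmarks as Arora and Kannan group samples, and our tuning step follows Vempala and Wang, and Achlioptas and McSherry (2005). Belhadji and Gribonval (2023) used the local quadratic behavior of the logarithm of a kernel mean embedding to estimate covariances from Fourier sketches. Our lower bound hides a moment-matching perturbation in one direction, as in Diakonikolas et al. (2017). Related limitations of rotation-invariant kernels are known in supervised learning (Donhauser et al. 2021; Refinetti et al. 2021). Finally, Le Cam's one-step method gives an asymptotically efficient summary by averaging the score of a fitted pilot model (van der Vaart 1998, Section 5.7). A Nyström sketch is computed before any model is fitted.

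Section 2 sets up the problem and Section 3 describes the decoder. Section 4 states the results, which are proved in the supplementary material.

## 2 FROM MAXIMUM LIKELIHOOD TO COMPRESSIVE GAUSSIAN MODELING

### 2.1 Gaussian modeling

The samples $x_1,\dots,x_n$ are i.i.d. from
$$\pi=\sum_{a=1}^k\alpha_a\,\mathcal N(\mu_a,\Gamma_a),\qquad \alpha_{\min}\triangleq\min_a\alpha_a>0 .$$
For the logarithmic loss, the excess risk of an estimate $\hat\pi$ is $\mathrm{KL}(\pi\|\hat\pi)$. We treat two models together, indexed by $\ell\in\{1,2\}$.

**Example 1** (Known covariance, $\ell=1$). *All $\Gamma_a$ equal $I$. Any known common covariance reduces to this case by a linear change of variables.*

**Example 2** (Unknown covariances, $\ell=2$). *The $\Gamma_a$ are unknown and satisfy $\gamma I\preceq\Gamma_a\preceq I$.*

Each component has $q\triangleq\binom{d+\ell}{\ell}$ parameters, weight included, so the model has dimension $p\triangleq kq-1$. For an efficient estimator using all the data, $2n\,\mathrm{KL}(\pi\|\hat\pi)$ tends in law to $\chi^2_p$. The value $p/(2n)$ is the local asymptotic minimax risk (van der Vaart 1998, Chapter 8).

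### 2.2 Sketches and their accuracy

Given a feature map $\Phi$, the sketch $\frac1n\sum_i\Phi(x_i)$ is a noisy version of $\mathbf E_\pi\Phi$. To compare feature maps, we measure noise in a way that is invariant under invertible linear changes of the features.

**Definition 1.** *A vector $s$ is a $\tau$-accurate sketch of $\pi$ if, for every vector $c$,*
$$|\langle c,s-\mathbf E_\pi\Phi\rangle|\le\tau\,\mathrm{sd}_\pi\langle c,\Phi\rangle,$$
*where $\mathrm{sd}_\pi$ is the standard deviation under $\pi$.*

For the empirical sketch, the smallest such $\tau$ satisfies $\mathbf E\tau^2=\operatorname{rank}(\mathrm{Cov}_\pi\Phi)/n$.

## 3 DECODING MEAN NYSTRÖM FEATURES

### 3.1 The Nyström sketch

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a positive definite matrix $B$, let
$$H=B^{-1},\qquad |x|_B^2=x^\top Bx,\qquad \kappa(x,y)=\exp(-|x-y|_B^2/2).$$
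Draw landmarks $\tilde x_1,\dots,\tilde x_m$ i.i.d. from $\pi$, independently of the samples, and set
$$\hat s_j=\frac1n\sum_{i=1}^n\kappa(\tilde x_j,x_i).$$
The sketch of Chatalic et al. (2022) is $\mathbf K_m^{-1/2}\hat s$, where $\mathbf K_m$ is the almost surely invertible kernel matrix of the landmarks. We can thus work with $\hat s$. Uniform subsampling from a dataset of size $n+m$ is covered too, because the decoder can subtract the landmarks' own contribution.

### 3.2 Regression on the logarithm of the sketch

A Gaussian integral gives $s^\pi_j\triangleq\mathbf E_\pi\kappa(\tilde x_j,\cdot)=\sum_ae^{P_a(\tilde x_j)}$, where
$$P_a(x)=\log\alpha_a-\tfrac12\log\det(I+B\Gamma_a)-\tfrac12(x-\mu_a)^\top(H+\Gamma_a)^{-1}(x-\mu_a).\tag{1}$$
Let $V$ be the $q$-dimensional space of polynomials of degree at most $\ell$. Each $P_a$ lies in the known affine space $\mathcal P\triangleq-\frac12x^\top(H+I)^{-1}x+V$.

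At a landmark drawn from component $a$, the term $e^{P_a}$ dominates. We can therefore fit $P_a$ by linear least squares and then correct for the other terms. Given groups of landmarks $J_1,\dots,J_k$ and $P'\in\mathcal P^k$, define
$$\chi_j(P')\triangleq\sum_{b\ne a}e^{P'_b(\tilde x_j)-P'_a(\tilde x_j)}\qquad(j\in J_a).$$

---

**Algorithm 3.1:** Log-regression decoder

**Input:** Landmarks, kernel $\kappa$, positive vector $s\in\mathbb R^m$, integer $T$
**Output:** A Gaussian mixture $\hat\pi$

1. For each $i$, form the set $\{j:\kappa(\tilde x_i,\tilde x_j)\ge e^{-1}\max_{l\neq i}\kappa(\tilde x_i,\tilde x_l)\}$. Call the distinct sets $J_1,J_2,\dots$
2. Let $P_a^{(0)}\in\mathcal P$ be the least squares fit of the values $\log s_j$ at the points $\tilde x_j$, $j\in J_a$.
3. For $0\le t<T$, let $P_a^{(t+1)}$ be the same fit of the values $\log s_j-\log(1+\chi_j(P^{(t)}))$.
4. Write $P_a^{(T)}$ in the form (1), with parameters $(\tilde\alpha_a,\hat\mu_a,\hat\Gamma_a)$. Normalize the weights and return the mixture.

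---

If a step is undefined, the output is arbitrary.

**Complexities** Decoding takes $O(m^2d+mq^2+Tkmq)$ arithmetic operations and does not require knowing $k$. As with any Nyström method, the landmarks are stored alongside the sketch.

## 4 THEORETICAL ANALYSIS

### 4.1 Setting and assumptions

Let $L=\log m$, and let $K$ be a large constant.

**Assumption 1** (Bandwidth). *For some $\sigma$ with $K\sqrt d\,L^4\le\sigma^2\le d$, we have $B\succeq\sigma^{-2}I$ and $\|B\|_F\le\theta\triangleq2\sqrt d/\sigma^2$.*

**Assumption 2** (Separation). *For all $a\ne b$,*
$$D_{ab}^2\triangleq|\mu_a-\mu_b|_B^2\ \ge\ \max\big(KL,\ 2|\operatorname{tr}B(\Gamma_a-\Gamma_b)|\big).$$

Assumption 1 requires $d\ge K^2L^8$. For the isotropic kernel $B=\sigma^{-2}I$ with $\sigma^2=K\sqrt dL^4$, Assumption 2 reads
$$|\mu_a-\mu_b|\ge Kd^{1/4}\log^{5/2}m\quad\text{and}\quad|\mu_a-\mu_b|^2\ge2|\operatorname{tr}(\Gamma_a-\Gamma_b)| .\tag{2}$$
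The second condition is void in Example 1.

### 4.2 Main results

**Theorem 4.1 (Main result):** *For all $\varepsilon,\gamma\in(0,1]$ there is a constant $K$ with the following property. Suppose that Assumptions 1 and 2 hold and that*
$$m\ge(1+\varepsilon)\,q/\alpha_{\min}.$$

*(a) Let $n\ge Km\log m$ and $T\ge\log n/\log m$. With probability at least $1-1/m$, Algorithm 3.1 applied to $\hat s$ returns a mixture of $k$ Gaussians with*
$$\mathrm{KL}(\pi\|\hat\pi)\le(1+\varepsilon)\frac{p}{2n}.$$
*Moreover, let $\bar\mu_a,\bar\Gamma_a$ be the empirical mean and covariance of the $n_a$ samples generated by component $a$. Up to relabeling, $|\hat\mu_a-\bar\mu_a|\le\varepsilon\sqrt{d/n_a}$ and, if $\ell=2$, $\|\hat\Gamma_a-\bar\Gamma_a\|_F\le\varepsilon d/\sqrt{n_a}$.*

*(b) With probability at least $1-1/m$ over the landmarks, the following holds for all $0<\tau\le m^{-2}$. On every $\tau$-accurate sketch of $\pi$, the algorithm with $T\ge\log(1/\tau)/\log m$ achieves $\mathrm{KL}(\pi\|\hat\pi)\le m^4\tau^2$.*

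The sketch thus reproduces, to first order, the estimates one would compute from the entire *labeled* dataset.

For equal weights the sketch size is $\lceil(1+\varepsilon)(p+1)\rceil$. For unequal weights, run Step 1 before sketching and keep only the first $\lceil(1+\varepsilon/2)q\rceil$ landmarks of each group. The proof is unchanged, with $m$ counting the landmarks drawn, and the sketch has at most $(1+\varepsilon)p$ entries. Fewer than $p$ entries cannot identify the parameters, since no continuous map from an open subset of $\mathbb R^p$ to a space of lower dimension is injective.

The procedure of Chatalic et al. allows kernel parameters to be learned from a subsample. This improves on (2).

**Corollary 4.1 (Learned bandwidth):** *Let $k\le d$, $m\ge(1+\varepsilon)q/\alpha_{\min}$ and $\sigma^2=K\sqrt dL^4\le d$. Let $\Pi$ project onto the top $k$ eigenvectors of the uncentered second moment matrix of $m$ additional samples, and set*
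$$B=\sigma^{-2}\big(I+\sqrt{d/k}\,\Pi\big).$$
*There is $K'=K'(\varepsilon,\gamma)$ such that the conclusions of Theorem 4.1 hold, with probability at least $1-2/m$, whenever*
$$|\mu_a-\mu_b|^2\ge\max\big(K'\alpha_{\min}^{-\ell/2}L^5,\ 2|\operatorname{tr}(\Gamma_a-\Gamma_b)|\big)\qquad(a\neq b).$$

For balanced weights, the first term asks for separation $\tilde O(k^{1/4})$ in Example 1 and $\tilde O(k^{1/2})$ in Example 2.

With isotropic kernels, in contrast, the exponent in (2) cannot be lowered. The next result allows a different radial function at each landmark. We include random Fourier features for comparison.

**Theorem 4.2 (Lower bound):** *There is an absolute constant $c>0$ with the following property. Let $\Delta\ge2$, let $r\ge3$ be an integer, and let $2r+1\le k\le2^d$ and $m\le2^{r-1}$. There are mixtures $(\pi_t)_{|t|\le1/2}$ as in Example 1, with common $\Delta$-separated means and weights in $[\frac1{2k},\frac3{2k}]$, one weight being $(1+t)/k$, for which the statements below hold in either of two settings.*

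- ***(R)*** *$r^3\le c\,d/\Delta^4$, the landmarks are i.i.d. from any one of the $\pi_t$, and $\mathcal G$ is the space of functions $\sum_{j\le m}F_j(|x-\tilde x_j|)$.*
- ***(F)*** *$r^2\le c\,d/\Delta^2$, the frequencies $\omega_j\neq0$ are i.i.d. and rotation invariant, and $\mathcal G$ is the space of functions $\sum_{j\le m}F_j(\omega_j^\top x)$.*

*Here the $F_j$ are arbitrary bounded measurable real functions. With probability at least $1-2^{-r}$,*
$$|\mathbf E_{\pi_t}f-\mathbf E_{\pi_0}f|\le4^{-r}|t|\,\mathrm{sd}_{\pi_0}(f)\qquad\text{for all }f\in\mathcal G,\ |t|\le\tfrac12.\tag{3}$$
*Consequently, let $\Phi$ be any feature map with coordinates in $\mathcal G$, chosen after seeing the landmarks or frequencies.*

*(i) For every decoder, even one that knows the landmarks, there is a $t$ such that, with probability at least $1/4$, the decoder has excess risk at least $c/(k^2m)$ on some $4^{-r}$-accurate sketch of $\pi_t$.*

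*(ii) Suppose that (3) holds, that $\psi(\mathbf E_{\pi_t}\Phi)=t$ for $t$ near $0$, and that $\psi$ is differentiable at $\mathbf E_{\pi_0}\Phi$. Under $\pi_0$, the estimator $\psi(\frac1n\sum_i\Phi(x_i))$ has asymptotic variance at least $16^r/n$.*

Since some $F_j$ may vanish, setting (R) also covers leverage score or greedy selection from a pool of $m$ samples.

For instance, let $\Delta=d^{1/4-\eta}$ and $k\approx d^\eta$, with $0<\eta<1/4$. To get below a risk of order $1/(k^2m)$, an isotropic Nyström sketch needs $2^{\Omega(k)}$ landmarks or accuracy $2^{-\Omega(k)}$. Above the threshold (2), Theorem 4.1(b) gives risk $m^4\tau^2$ under the same notion of accuracy.

Likewise, let $\Delta=d^{1/3}$ and $k\approx d^{1/7}$. Random Fourier sketches then need $2^{\Omega(k)}$ frequencies or accuracy $2^{-\Omega(k)}$, whereas a Nyström sketch of size $(1+\varepsilon)p$ is statistically efficient.

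### 4.3 Idea of the proofs

Center one component at the origin and take $B=\sigma^{-2}I$. Then $\kappa(x,y)$ is proportional, as a function of $y$, to $e^{-|y|^2/2\sigma^2}e^{x^\top y/\sigma^2}$. The first exponent is large, but both exponents *fluctuate* only by $\theta\approx\sqrt d/\sigma^2$. The relative error of $\hat s_j$ can therefore be expanded in powers of $\theta$.

The leading terms form a polynomial in $\tilde x_j$ whose coefficients are the errors of the labeled sample mean and covariance. Least squares reproduces this polynomial exactly. The conditioning of the regression affects only the remainder, which is why $(1+\varepsilon)q$ landmarks per component preserve the leading constant of the risk. The other components contribute a fraction of about $e^{-\Delta^2/2\sigma^2}$. The two requirements $\sqrt d\ll\sigma^2\ll\Delta^2$ produce the threshold $d^{1/4}$. At no point do we need the Nyström features to approximate the kernel.

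For the lower bound, we perturb the weights without changing the moments of degree below $2r$. A radial function then sees the perturbation only through its high-order Taylor coefficients. Testing against harmonic polynomials isolates these coefficients one landmark at a time, and bounds them by the standard deviation of the whole sum.

## 5 CONCLUSION AND PERSPECTIVES

For separated high-dimensional Gaussian mixtures, Nyström sketches are essentially optimal in both size and risk, and can be decoded in polynomial time. The price of an isotropic kernel is a separation of order $d^{1/4}$.

The results have limits. Unlike guarantees based on restricted isometries, Theorem 4.1 concerns a well-specified model, and it applies to Algorithm 3.1 rather than to Euclidean moment matching. Theorem 4.2 concerns stable or differentiable decoders, and not arbitrary functions of an exact sketch. We have not optimized $K$ or the logarithms. Misspecified data, including $k$-means with non-Gaussian clusters, is the natural next case.

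# Supplementary Material

## A LEAST SQUARES WITH FEW LANDMARKS

The following lemma is in the spirit of Yaskov (2016). We derive it from two published results.

- *Carbery and Wright (2001).* A nonzero, nonnegative polynomial $Y$ of degree at most 4 in a Gaussian vector satisfies $\mathbf P(Y\le t\,\mathbf EY)\le Ct^{1/4}$ for all $t>0$, with $C$ absolute.
- *Mendelson's small-ball inequality (Tropp 2015, Proposition 5.1).* Let $h_1,\dots,h_{M'}$ be i.i.d. vectors, $E$ a fixed set, and $g=M'^{-1/2}\sum_j\pm h_j$ with independent random signs. For $\xi,t>0$, with probability at least $1-e^{-t^2/2}$,
$$\inf_{u\in E}\Big(\sum_j\langle h_j,u\rangle^2\Big)^{1/2}\ge\xi\sqrt{M'}\inf_{u\in E}\mathbf P(|\langle h_1,u\rangle|\ge2\xi)-2\,\mathbf E\sup_{u\in E}\langle g,u\rangle-\xi t .$$

**Lemma A.1:** *Let $z_1,\dots,z_M$ be i.i.d. nondegenerate Gaussian vectors, with $M\ge(1+\varepsilon)q$ and $0<\varepsilon\le1$. For an absolute $c>0$, with probability at least $1-2e^{-c\varepsilon^2M}$,*
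$$\frac1M\sum_jQ(z_j)^2\ge c\,\varepsilon^5\,\mathbf EQ(z_1)^2\qquad\text{for all }Q\in V.$$

**Proof of Lemma A.1:** Let $h_j\in\mathbb R^q$ list the values at $z_j$ of an orthonormal basis of $V$, so that $\mathbf Eh_jh_j^\top=I$. For a small absolute constant $c_1$, set
$$\lambda=(c_1\varepsilon)^5M,\qquad S=\sum_{j\le q}h_jh_j^\top,\qquad N=\lambda\operatorname{tr}(S+\lambda I)^{-1}.$$
Define $S_j$ and $N_j$ by omitting $h_j$, and let $Y_j=h_j^\top(S_j+\lambda I)^{-1}h_j$. The Sherman–Morrison formula gives
$$N\le N_j\le N+1,\qquad N=q-\sum_{j\le q}\frac{Y_j}{1+Y_j}=\sum_{j\le q}\frac1{1+Y_j}.$$
Given $S_j$, the variable $Y_j$ is a nonnegative polynomial of degree at most 4 with mean $N_j/\lambda$. Hence
$$\mathbf E\Big[\frac1{1+Y_j}\,\Big|\,S_j\Big]=\int_0^\infty\frac{\mathbf P(Y_j\le y\mid S_j)}{(1+y)^2}\,dy\le C(\lambda/N_j)^{1/4}.$$
It follows that
$$\mathbf EN^{5/4}\le\sum_{j\le q}\mathbf E\frac{N_j^{1/4}}{1+Y_j}\le Cq\lambda^{1/4},$$
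and so $\mathbf EN\le Cc_1\varepsilon M$. Replacing one $h_j$ changes $N$ by at most 1. By McDiarmid's inequality, $N\le(C+1)c_1\varepsilon M$ with probability at least $1-e^{-2c_1^2\varepsilon^2M}$.

Fix such an $S$, and let $E=\{u:|u|=1,\ u^\top Su\le\lambda\}$. If $E$ is nonempty, apply the small-ball inequality to the remaining $M'=M-q\ge\varepsilon M/2$ vectors. On $E$ we have $u^\top(S+\lambda I)u\le2\lambda$, so
$$\mathbf E\sup_{u\in E}\langle g,u\rangle\le\sqrt{2\lambda}\;\mathbf E|(S+\lambda I)^{-1/2}g|\le\sqrt{2N}.$$
By Carbery–Wright, some absolute $\xi>0$ satisfies $\mathbf P(|\langle h_1,u\rangle|\ge2\xi)\ge1/2$ for all unit $u$. Take $t=\sqrt{M'}/4$, and $c_1$ so small that $2\sqrt{2N}\le\xi\sqrt{M'}/8$. Then $\sum_{j>q}\langle h_j,u\rangle^2\ge\xi^2M'/64$ on $E$, with probability at least $1-e^{-M'/32}$. Unit vectors outside $E$ satisfy $u^\top Su>\lambda$. Both lower bounds are at least $c\varepsilon^5M$. ∎

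## B PROOF OF THE MAIN RESULT

In Appendices B and C, constants $C$ depend only on $(\varepsilon,\gamma)$, and $K$ is chosen large after them. The assumptions imply
$$m\ge kq\ge d\ge K^2L^8,\qquad q\ge d^\ell/2,\qquad\alpha_a\ge1/m,\qquad d^{-1/2}\le\theta\le\frac2{KL^4},\qquad\|H\|\le\sigma^2\le d .$$
"With high probability" (w.h.p.) means with probability at least $1-Cm^{-10}$. We use $O(m^3)$ such events, so the total failure probability is below $1/m$.

For $z$ standard Gaussian, $M$ symmetric and $u\ge2$, we use the standard bounds
$$\|v^\top z\|_{L^u}\le C\sqrt u\,|v|,\qquad\|z^\top Mz-\operatorname{tr}M\|_{L^u}\le Cu\|M\|_F .$$
By Markov's inequality, $|X|\le e\|X\|_{L^{10L}}$ w.h.p. Combined with the Marcinkiewicz–Zygmund inequality, this shows that the average $\bar X$ of $N$ independent copies of a centered $X$ satisfies
$$|\bar X|\le C\sqrt{L/N}\,\|X\|_{L^{10L}}\quad\text{w.h.p.}\tag{4}$$
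We write $\|\cdot\|_a$ for the norm of $L^2(\mathcal N(\mu_a,\Gamma_a))$.

### B.1 The landmarks

Let $J_a$ index the landmarks generated by component $a$, and write $\tilde x_j=\mu_a+\tilde y_j$ for $j\in J_a$. Let $\Lambda_av\in V$ be the least squares fit of values $(v_j)_{j\in J_a}$ at these landmarks. By Chernoff's bound, $|J_a|\ge(1+\varepsilon/2)q$ w.h.p.

The Gaussian bounds above and Lemma A.1 then give the following w.h.p., for all $j\in J_a$, $b\ne a$, and $i\in J_{a'}$ with $i\ne j$:
$$|\Gamma_a^{-1/2}\tilde y_j|^2\le2d,\qquad|B\tilde y_j|^2\le C\theta^2L,\qquad|\tilde y_j^\top B(\mu_a-\mu_b)|\le D_{ab}^2/20,\tag{5}$$
$$\big||\tilde y_i-\tilde y_j|_B^2-\operatorname{tr}B(\Gamma_a+\Gamma_{a'})\big|\le1,\tag{6}$$
$$\Lambda_a\text{ reproduces }V,\qquad\|\Lambda_av\|_a\le C\max_{j\in J_a}|v_j|.\tag{7}$$
From now on we fix landmarks satisfying (5)–(7).

Let $i\in J_a$. For $j\in J_a\setminus\{i\}$, the quantity $|\tilde x_i-\tilde x_j|_B^2$ is within 1 of $2\operatorname{tr}B\Gamma_a$. For $j\in J_b$ with $b\neq a$, it is at least
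$$0.8D_{ab}^2+\operatorname{tr}B(\Gamma_a+\Gamma_b)-1\ \ge\ 2\operatorname{tr}B\Gamma_a+0.3D_{ab}^2-1\ >\ 2\operatorname{tr}B\Gamma_a+3 .$$
Step 1 of the algorithm therefore returns exactly the sets $J_a$.

**Lemma B.1:** *For $j\in J_a$ and $b\ne a$, we have $\|\kappa(\tilde x_j,\cdot)\|_b\le\exp(P_a(\tilde x_j)-D_{ab}^2/8)$.*

**Proof of Lemma B.1:** Put $w=\tilde x_j-\mu_b$ and $D=D_{ab}$. Then
$$\|\kappa(\tilde x_j,\cdot)\|_b^2=\det(I+2B\Gamma_b)^{-1/2}\exp\big(-\tfrac12w^\top(H/2+\Gamma_b)^{-1}w\big).$$
We use $t-t^2/2\le\log(1+t)\le t$, together with $(H/2+\Gamma_b)^{-1}\succeq2B-4B^2$ and $(H+\Gamma_a)^{-1}\preceq B$. These give
$$\log\|\kappa(\tilde x_j,\cdot)\|_b\le-\tfrac12\operatorname{tr}B\Gamma_b+\tfrac12\theta^2-\tfrac12|w|_B^2+|Bw|^2,$$
$$P_a(\tilde x_j)\ge-L-\tfrac12\operatorname{tr}B\Gamma_a-\tfrac12|\tilde y_j|_B^2 .$$
By (5), $|w|_B^2\ge|\tilde y_j|_B^2+0.9D^2$ and $|Bw|^2\le C\theta^2L+2\theta D^2$. By Assumption 2, the difference of the two left-hand sides is at most
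$$L+1+(0.25-0.45+2\theta)D^2\le-D^2/8.\qquad∎$$

### B.2 The decoder is almost linear in the log-sketch

**Lemma B.2:** *There is $c_2=c_2(\varepsilon,\gamma)>0$ with the following property. If the input $s$ is such that $v_j=\log(s_j/s_j^\pi)$ satisfies $\|v\|_\infty\le c_2d^{-\ell/2}$, then for all $t\geq 0$,*
$$\delta_t\triangleq\max_a\|P_a^{(t)}-P_a-\Lambda_av\|_a\le m^{-9(t+1)}+2m^{-9}\|v\|_\infty .$$

**Proof of Lemma B.2:** The squares of the orthonormal Hermite polynomials of degree at most $\ell$ sum to $1+|z|^2$ if $\ell=1$, and to $1+d/2+|z|^4/2$ if $\ell=2$. By Cauchy–Schwarz,
$$|Q(x)|\le\|Q\|_b\,\big(d+|\Gamma_b^{-1/2}(x-\mu_b)|^2\big)^{\ell/2}\qquad(Q\in V).\tag{8}$$
For $j\in J_a$ and $b\ne a$, we have $|\tilde x_j-\mu_b|^2\le4d+2\sigma^2D_{ab}^2\le3dD_{ab}^2$. Thus, for some constant $C_1$,
$$|Q(\tilde x_j)|\le C_1d^{\ell/2}D_{ab}^2\min(\|Q\|_a,\|Q\|_b).$$
Let $\mathcal B\subset\mathcal P^k$ be the ball around $P=(P_a)_a$ of radius $(32C_1d^{\ell/2})^{-1}$, for the norm $\max_a\|\cdot\|_a$. Since $e^{P_b(\tilde x_j)}\le\|\kappa(\tilde x_j,\cdot)\|_b$, Lemma B.1 shows that the $b$-th term of $\chi_j$ is at most $e^{-D_{ab}^2/16}$ on $\mathcal B$. Both $\chi_j$ and its Lipschitz constant on $\mathcal B$ are therefore at most
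$$\sum_{b\neq a}(1+2C_1d^{\ell/2}D_{ab}^2)\,e^{-D_{ab}^2/16}\le m^{-10}.$$
Now $s_j^\pi=e^{P_a(\tilde x_j)}(1+\chi_j(P))$, so
$$P_a^{(t+1)}-P_a-\Lambda_av=\Lambda_a\big[\log(1+\chi(P))-\log(1+\chi(P^{(t)}))\big].$$
For $P_a^{(0)}$ the same identity holds without the last logarithm. By (7), $\delta_0\le m^{-9}$, and $\delta_{t+1}\le m^{-9}(\delta_t+\|v\|_\infty)$ whenever $P^{(t)}\in\mathcal B$. For small $c_2$, the claimed bound on $\delta_t$ implies $P^{(t)}\in\mathcal B$. Induction concludes the proof. ∎

### B.3 From polynomials to parameters

Every $Q\in V$ can be written as
$$Q(\mu_a+x)=c+x^\top B\beta+\tfrac12x^\top BGBx,$$
with $G$ symmetric, and $G=0$ if $\ell=1$. We call $(c,\beta,G)$ its *coefficients*. The variance of $Q$ under component $a$ is at least $\gamma|B\beta|^2+\frac12\gamma^2\|BGB\|_F^2$. Together with (8), this gives
$$|c|\le d^{\ell/2}\|Q\|_a,\qquad|\beta|\le C\sigma^2\|Q\|_a,\qquad\|G\|_F\le C\sigma^4\|Q\|_a.\tag{9}$$

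**Lemma B.3:** *Suppose that $P_a^{(T)}-P_a$ has coefficients $(c,\beta,G)$ with $\|G\|_F\le\gamma/4$. Then Step 4 is well defined, $\hat\Gamma_a\succ0$, and*
$$|\hat\mu_a-\mu_a-\beta|\le2\theta|\beta|,\qquad\|\hat\Gamma_a-\Gamma_a-G\|_F\le4\theta\|G\|_F,\qquad\Big|\log\frac{\tilde\alpha_a}{\alpha_a}\Big|\le|c|+\theta|\beta|^2+\theta\|G\|_F.$$

**Proof of Lemma B.3:** Drop the index $a$. We have $A\triangleq(H+\Gamma)^{-1}\succeq B/2$ and $BGB\preceq\theta\|G\|B$, so $\hat A\triangleq A-BGB\succ0$. The matrix $X=\hat\Gamma-\Gamma=\hat A^{-1}-A^{-1}$ satisfies
$$X=A^{-1}BGB\hat A^{-1}=(I+\Gamma B)\,G\,(I+B\Gamma+BX).$$
Taking norms first gives $\|X\|_F\le2\|G\|_F\le\gamma/2$, and then the stated bound on $X-G$. Next, $\hat\mu-\mu=\hat A^{-1}B\beta=\beta+\hat\Gamma B\beta$. Finally,
$$\log(\tilde\alpha/\alpha)=c+\tfrac12\beta^\top B(I+\hat\Gamma B)\beta+\tfrac12\int_0^1\operatorname{tr}\big[(H+\Gamma+tX)^{-1}X\big]dt,$$
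and $0\preceq(H+\Gamma+tX)^{-1}\preceq B$ bounds the integrand in absolute value by $\theta\|X\|_F$. ∎

Set $u_a=\log(\tilde\alpha_a/\alpha_a)$ and $E_a=\Gamma_a^{-1/2}\hat\Gamma_a\Gamma_a^{-1/2}-I$. Suppose that $|u_a|\le1$ and $\|E_a\|\le\eta\le1/2$ for all $a$. The normalized weights satisfy
$$\mathrm{KL}(\alpha\|\hat\alpha)=\log\sum_a\alpha_ae^{u_a}-\sum_a\alpha_au_a\le\sum_a\alpha_au_a^2.$$
Bound the divergence of the mixtures by that of the joint laws of a sample and its label, and use the formula for the divergence between Gaussians. This yields
$$\mathrm{KL}(\pi\|\hat\pi)\le\sum_a\alpha_a\Big[u_a^2+(1+C\eta)\Big(\tfrac12|\Gamma_a^{-1/2}(\hat\mu_a-\mu_a)|^2+\tfrac14\|E_a\|_F^2\Big)\Big].\tag{10}$$

### B.4 Expansion of one feature

**Lemma B.4:** *Let $y\sim\mathcal N(0,\Gamma)$ with $0\prec\Gamma\preceq I$, and let $x$ satisfy $|Bx|^2\le C\theta^2L$. Put $W_x(y)=\kappa(x,y)/\mathbf E\kappa(x,y)$, $g=x^\top By$ and $\vartheta=\theta L$. Then $\|W_x-1\|_{L^{20L}}\le C\vartheta$, and*
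$$W_x=W_0+W_0\,g+\tfrac12\mathbf 1_{\ell=2}\,(g^2-\mathbf Eg^2)+R_x,\qquad\mathbf ER_x=0,\quad\|R_x\|_{L^{20L}}\le C\vartheta^{\ell+1}.$$

**Proof of Lemma B.4:** We have $W_x=W_0e^{g-b/2}$, where $b=x^\top B(\Gamma^{-1}+B)^{-1}Bx$. Since $\Gamma-\Gamma B\Gamma\preceq(\Gamma^{-1}+B)^{-1}\preceq\Gamma$,
$$0\le b\le\mathbf Eg^2\le C\vartheta^2,\qquad\mathbf Eg^2-b\le\theta|Bx|^2\le C\vartheta^3 .$$
Moreover,
$$\log W_0=-\tfrac12\big(|y|_B^2-\operatorname{tr}B\Gamma\big)+\tfrac12\big(\log\det(I+B\Gamma)-\operatorname{tr}B\Gamma\big),$$
and the second term lies in $[-\theta^2/4,0]$. For $2\le u\le100L$, the $L^u$ norms of $g$ and $\log W_0$ are therefore at most $C\vartheta$. Those of $W_0$ and $e^{|g|}$ are at most $C$, because
$$\mathbf EW_0^u=\frac{\det(I+B\Gamma)^{u/2}}{\det(I+uB\Gamma)^{1/2}}\le e^{u^2\theta^2/4},\qquad\mathbf Ee^{u|g|}\le2e^{u^2|Bx|^2/2}.$$
Taylor's formula and Hölder's inequality now give $W_0=1+O(\vartheta)$ in $L^{50L}$, and
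$$W_x=W_0\big(1+g+\tfrac12(g^2-b)\big)+O(\vartheta^3)\quad\text{in }L^{20L}.$$
The term $\frac12W_0(g^2-b)$ is $O(\vartheta^2)$, and it differs from $\frac12(g^2-\mathbf Eg^2)$ by $O(\vartheta^3)$. This proves the norm bounds. Finally, $\mathbf EW_x=\mathbf EW_0=1$ and $W_0g$ is odd in $y$, so $\mathbf ER_x=0$. ∎

### B.5 Conclusion

**Proof of Theorem 4.1(a):** Write $\langle f\rangle_a$ for the average of $f(y)$ over the $n_a$ centered samples $y=x_i-\mu_a$ of component $a$. We have $n\alpha_a\ge KqL$. By Bernstein's inequality, $\rho_a\triangleq n_a/(n\alpha_a)$ satisfies $|\rho_a-1|\le C\sqrt{L/(n\alpha_a)}$ w.h.p.

*Step 1: the log-sketch.* For $j\in J_a$,
$$\hat s_j=e^{P_a(\tilde x_j)}\big(\rho_a(1+\xi_j)+\hat\chi_j\big),\qquad\xi_j=\langle W_{\tilde y_j}-1\rangle_a,$$
where $\hat\chi_j$ collects the samples of the other components. The variable $\hat\chi_j$ has mean $\chi_j(P)\le m^{-10}$ and, by Lemma B.1, variance at most $m^{-K/4}/n$. Thus $|\hat\chi_j-\chi_j(P)|\le m^{-10}/\sqrt n$ w.h.p.

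Given the labels, (4) and Lemma B.4 yield w.h.p.
$$|\xi_j|,\ |\langle W_0-1\rangle_a|\le C\vartheta\sqrt{L/n_a},\qquad|\langle R_{\tilde y_j}\rangle_a|\le C\vartheta^{\ell+1}\sqrt{L/n_a}.$$
Hence $v_j=\log(\hat s_j/s_j^\pi)$ satisfies $|v_j|\le C\sqrt{L/n_a}$ and
$$|v_j-\log\rho_a-\xi_j|\le\xi_j^2+m^{-9}/\sqrt{n_a}.$$
By Lemma B.4,
$$\log\rho_a+\xi_j=U_a(\tilde x_j)+\langle R_{\tilde y_j}\rangle_a,$$
where $U_a\in V$ does not depend on $j$ and has coefficients
$$\big(\log\rho_a+\langle W_0-1\rangle_a,\quad\langle W_0\,y\rangle_a,\quad\mathbf 1_{\ell=2}(S_a-\Gamma_a)\big),\qquad S_a\triangleq\langle yy^\top\rangle_a .$$
Since $\theta L^4\le2/K$ and $n_a^{-1/2}\le\theta$, we obtain
$$|v_j-U_a(\tilde x_j)|\le\frac{C\theta^\ell}{K\sqrt{n_a}}.$$

*Step 2: the fitted polynomial.* Lemma B.2 applies, because $\|v\|_\infty\le C/\sqrt{Kq}$. As $\|v\|_\infty\le m/\sqrt n$ and $m^T\ge n$, it gives $\delta_T\le m^{-7}/\sqrt n$. By (7) and Step 1,
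$$\|P_a^{(T)}-P_a-U_a\|_a\le\frac{C\theta^\ell}{K\sqrt{n_a}}.$$
Each coordinate of $(W_0-1)y$ is centered, with $L^{10L}$ norm at most $C\vartheta\sqrt L$. So (4) gives $|\langle(W_0-1)y\rangle_a|\le C\theta L^2\sqrt{d/n_a}$ w.h.p. Using (9) and $\sigma^2\theta=2\sqrt d$, the coefficients of $P_a^{(T)}-P_a$ satisfy
$$|c|\le\frac CK\sqrt{\frac q{n_a}},\qquad|\beta-\langle y\rangle_a|\le\frac CK\sqrt{\frac d{n_a}},\qquad\|G-\mathbf 1_{\ell=2}(S_a-\Gamma_a)\|_F\le\mathbf 1_{\ell=2}\frac{Cd}{K\sqrt{n_a}}.\tag{11}$$

*Step 3: the risk.* Gaussian concentration gives w.h.p.
$$\sqrt{n_a}\,|\Gamma_a^{-1/2}\langle y\rangle_a|\le\sqrt d+C\sqrt L,\qquad\sqrt{n_a}\,\|\Gamma_a^{-1/2}S_a\Gamma_a^{-1/2}-I\|_F\le\sqrt{d(d+1)}+C\sqrt L.\tag{12}$$
For the second bound, let $Z$ be the standard Gaussian $n_a\times d$ matrix of whitened samples, so that $\mathbf E\|Z^\top Z/n_a-I\|_F^2=d(d+1)/n_a$. Clip the singular values of $Z$ at $2\sqrt{n_a}$. This is a projection onto a convex set, and w.h.p. it leaves $Z$ unchanged. It can only decrease $\|Z^\top Z/n_a-I\|_F$, and it makes this quantity a $4/\sqrt{n_a}$-Lipschitz function of $Z$.

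By (11) and (12), $\|G\|_F\le C/\sqrt K$, so Lemma B.3 applies. It gives
$$|\hat\mu_a-\bar\mu_a|\le\frac CK\sqrt{\frac d{n_a}},\qquad|u_a|\le\frac CK\sqrt{\frac q{n_a}},\qquad\|\hat\Gamma_a-S_a\|_F\le\frac{Cd}{K\sqrt{n_a}}\ \ (\ell=2).$$
Since $\|S_a-\bar\Gamma_a\|_F=|\langle y\rangle_a|^2\le2d/n_a$, the parameter bounds of the theorem follow.

Finally, insert these estimates and (12) into (10), with $\eta=C/\sqrt K$. Using $q-1=d+\mathbf 1_{\ell=2}\,d(d+1)/2$,
$$\mathrm{KL}(\pi\|\hat\pi)\le\Big(1+\frac C{\sqrt K}\Big)\sum_a\frac{\alpha_a(q-1)}{2n_a}\le(1+\varepsilon)\frac p{2n}.\qquad∎$$

**Proof of Theorem 4.1(b):** For $j\in J_a$, Lemmas B.1 and B.4 give
$$\mathbf E_\pi\kappa(\tilde x_j,\cdot)^2\le e^{2P_a(\tilde x_j)}(4/\alpha_a+1)\le5m(s_j^\pi)^2.$$
A $\tau$-accurate sketch is therefore positive, and $\|v\|_\infty\le C\sqrt m\,\tau$. Lemma B.2 and (7) yield $\|P_a^{(T)}-P_a\|_a\le C\sqrt m\,\tau$. By (9) and $\sigma^{2\ell}\le d^\ell\le2m$, all coefficients have norm at most $Cm^{3/2}\tau\le Cm^{-1/2}$. Lemma B.3 and (10) then give $\mathrm{KL}(\pi\|\hat\pi)\le Cm^3\tau^2\le m^4\tau^2$. ∎

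## C PROOF OF COROLLARY 4.1

Assumption 1 holds because $\|I\|_F=\|\sqrt{d/k}\,\Pi\|_F=\sqrt d$. We check Assumption 2.

Let $M_a$ and $\bar x_a$ be the count and mean of the additional samples from component $a$. W.h.p., $M_a\ge m\alpha_a/2$ and $|\bar x_a-\mu_a|^2\le2d/M_a\le4$. The unnormalized second moment matrix is $F+W$, where $F=\sum_aM_a\bar x_a\bar x_a^\top$ has rank at most $k$ and $W$ is the within-component scatter matrix.

Standard bounds on Gaussian matrices give $\|W-\lambda I\|\le\rho$ w.h.p., with the following values:

- for $\ell=1$, $W$ is a Wishart matrix, $\lambda=m-k$ and $\rho=C\sqrt{md}$;
- for $\ell=2$, $\lambda=0$ and $\rho=Cm$.

By Weyl's inequality, the $(k+1)$-th eigenvalue of $F+W-\lambda I$, if any, is at most $\rho$. Hence $u^\top Fu\le2\rho$ for every unit $u\in\ker\Pi$, and so $M_a|(I-\Pi)\bar x_a|^2\le2\rho$. Since $d/m\le\alpha_{\min}$, we obtain
$$|(I-\Pi)\mu_a|^2\le C\alpha_{\min}^{-\ell/2}.$$
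For $K'$ large, $\delta=\mu_a-\mu_b$ thus satisfies $|\Pi\delta|^2\ge|\delta|^2/2$, and
$$D_{ab}^2\ge\sigma^{-2}\big(|\delta|^2+\tfrac12\sqrt{d/k}\,|\delta|^2\big).$$
As $\alpha_{\min}\le1/k$, this is at least $K'L/(2K)$, which exceeds $KL$ for $K'\ge2K^2$. For $\ell=2$ we also have $|\delta|^2\ge4k$, and therefore
$$2|\operatorname{tr}B(\Gamma_a-\Gamma_b)|\le\sigma^{-2}\big(2|\operatorname{tr}(\Gamma_a-\Gamma_b)|+2k\sqrt{d/k}\big)\le D_{ab}^2 .$$
Apply Theorem 4.1 conditionally on $B$. ∎

## D PROOF OF THE LOWER BOUND

Fix a unit vector $\mathbf e$, and set
$$\mu_a=a\Delta\mathbf e,\qquad\nu_a=(-1)^a\binom{2r}{r+a}\Big/\binom{2r}r\qquad(-r\le a\le r).$$
Then $|\nu_a|\le\nu_0=1$, and $\sum_a\nu_aQ(a)=0$ for every polynomial $Q$ of degree below $2r$.

Add $k-2r-1$ further means in the ball of radius $r\Delta$, keeping all means $\Delta$-separated, and give them $\nu_a=0$. This is possible because a maximal separated subset of the ball has at least $r^d$ points. Define
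$$\pi_t=\sum_a\frac{1+t\nu_a}k\,\mathcal N(\mu_a,I).$$
In setting (R), put $u_j=\tilde x_j/|\tilde x_j|$ and $\varrho_j=1/(2|\tilde x_j|)$. In setting (F), put $u_j=\omega_j/|\omega_j|$ and $\varrho_j=0$.

**Lemma D.1:** *Suppose that $\mathbf e,u_1,\dots,u_m$ have pairwise inner products in $[-\frac14,\frac14]$, and that*
$$\beta\triangleq\max_j\big(r\Delta|\mathbf e^\top u_j|+\varrho_jr^2\Delta^2\big)\le\sqrt r/40 .$$
*Then (3) holds.*

**Proof of Lemma D.1:** Let $z\sim\mathcal N(0,I)$, and write $\zeta\cdot\zeta'=\sum_i\zeta_i\zeta_i'$ on $\mathbb C^d$. For bounded $\varphi$, the Bargmann transform
$$\tilde\varphi(\zeta)=\mathbf E\big[\varphi(z)e^{\zeta\cdot z-\zeta\cdot\zeta/2}\big]$$
is entire, and equals $\mathbf E\varphi(\zeta+z)$ for real $\zeta$.

If $\varphi$ is radial about $w$, then so is $\tilde\varphi$ on $\mathbb R^d$. Its restriction to a line through $w$ is an even entire function. By the identity theorem, $\tilde\varphi$ is thus an entire function of $(\zeta-w)\cdot(\zeta-w)$. If instead $\varphi$ depends only on $u^\top x$, then $\tilde\varphi$ is an entire function of $\zeta\cdot u$. In both settings, each $f\in\mathcal G$ has an everywhere absolutely convergent expansion
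$$\tilde f(\zeta)=\sum_{j\le m}\sum_{l\ge0}g_{jl}\,(\zeta\cdot u_j-\varrho_j\,\zeta\cdot\zeta)^l .\tag{13}$$

*Bounding the coefficients.* Fix $l\ge r$, and let $j^*$ maximize $|g_{jl}|$. Let $v$ be the unit vector along $\mathbf e-(\mathbf e^\top u_{j^*})u_{j^*}$, and set $\zeta=u_{j^*}+\mathrm iv$. Then $\zeta\cdot\zeta=0$ and $\zeta\cdot u_{j^*}=1$. For $j\ne j^*$ we have $|v^\top u_j|\le1/3$, and hence $|\zeta\cdot u_j|\le1/2$.

Comparing the coefficients of $s^l$ in the two expressions for $\tilde f(s\zeta)$ gives
$$\sum_jg_{jl}(\zeta\cdot u_j)^l=\frac1{l!}\,\mathbf E\big[f(z)(\zeta\cdot z)^l\big].$$
The left side has modulus at least $(1-m2^{-l})|g_{j^*l}|\ge|g_{j^*l}|/2$. The variable $(\zeta\cdot z)^l$ is centered, and $\mathbf E|\zeta\cdot z|^{2l}=2^l\,l!$. Writing $\varsigma$ for the standard deviation of $f(z)$, we conclude that
$$\max_j|g_{jl}|\le2\varsigma\sqrt{2^l/l!}\qquad(l\ge r).$$

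*Cancelling the low orders.* At $\zeta=a\Delta\mathbf e$, the $l$-th power in (13) is a polynomial of degree at most $2l$ in $a$, bounded by $\beta^l$ for $|a|\le r$. Summing against $\nu_a$ therefore removes all terms with $l<r$. Using $l!\ge(l/e)^l$ and $2e\beta^2/r\le16^{-2}$,
$$\Big|\sum_a\nu_a\tilde f(\mu_a)\Big|\le2\varsigma\,m(2r+1)\sum_{l\ge r}16^{-l}\le\tfrac{16}{15}(2r+1)\,8^{-r}\varsigma\le4^{-r}\varsigma,$$
where the last step uses $r\ge3$. Finally, $\mathbf E_{\pi_t}f-\mathbf E_{\pi_0}f=\frac tk\sum_a\nu_a\tilde f(\mu_a)$, and $\varsigma^2\le k\,\mathrm{Var}_{\pi_0}f$ because $\mathcal N(0,I)$ has weight $1/k$ in $\pi_0$. This proves (3). ∎

**Proof of Theorem 4.2:** Let $z_1,\dots,z_m$ be independent standard Gaussian vectors. In both settings $r^2\Delta^2\le cd$. For $c$ small, a union bound shows that with probability at least $1-2^{-r}$,
$$|\mathbf e^\top z_j|\le3\sqrt r,\qquad0.9d\le|z_j|^2\le1.1d,\qquad|z_i^\top z_j|\le0.1d\quad(i\ne j).$$

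In setting (R), $\tilde x_j$ equals $z_j$ plus a mean of norm at most $r\Delta\le\sqrt{cd}$. Thus
$$|\tilde x_j|\ge0.9\sqrt d,\qquad|\tilde x_i^\top\tilde x_j|\le0.2d\quad(i\neq j),\qquad|\mathbf e^\top\tilde x_j|\le2r\Delta.$$
The inner product condition of Lemma D.1 follows, and $\beta\le3r^2\Delta^2/\sqrt d\le3\sqrt{cr}$.

In setting (F), we may take $u_j=z_j/|z_j|$. The inner product condition again follows, and $\beta\le4r\Delta\sqrt{r/d}\le4\sqrt{cr}$. In both settings Lemma D.1 gives (3) for $c$ small.

(i) Let $t_1=1/(8\sqrt m)$. Comparing weights gives $\mathrm{KL}(\pi_{t_1}\|\pi_0)\le t_1^2$. The laws of the landmarks under $\pi_0$ and $\pi_{t_1}$ are therefore within $1/8$ in total variation.

The slab $\{|\mathbf e^\top x|<\Delta/2\}$ has mass at least $0.68$ under $\mathcal N(0,I)$. Its masses under the other components $\mathcal N(a\Delta\mathbf e,I)$ sum to at most $0.32$. Hence $\mathrm{TV}(\pi_0,\pi_{t_1})\ge t_1/(3k)$.

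Give the decoder the vector $\mathbf E_{\pi_{t_1}}\Phi$, which depends only on the landmarks or frequencies. When (3) holds, this vector is $4^{-r}$-accurate for both $\pi_0$ and $\pi_{t_1}$. The output is always at distance at least $t_1/(6k)$ from one of these two mixtures. So for some $t\in\{0,t_1\}$, with landmarks from $\pi_t$, the output is that far from $\pi_t$ with probability at least $7/16$. Intersecting with (3) leaves probability at least $1/4$. By Pinsker's inequality, the excess risk on this event is at least $1/(1152\,k^2m)$.

(ii) Let $f=\langle\nabla\psi(\mathbf E_{\pi_0}\Phi),\Phi\rangle\in\mathcal G$. Differentiating $\psi(\mathbf E_{\pi_t}\Phi)=t$ at $0$ gives $\frac d{dt}\mathbf E_{\pi_t}f=1$. By (3), $\mathrm{Var}_{\pi_0}f\ge16^r$. By the delta method, the asymptotic variance of the estimator is $\mathrm{Var}_{\pi_0}(f)/n$. ∎
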